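# The Price of Knowing the Assignment Cost in One-Pass Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fotakis gave a constant-competitive one-pass memoryless algorithm for metric Facility Location. He asked for a proof that a logarithmic ratio is necessary if the algorithm must also maintain its assignment cost. We show that, for uniform facility costs, the answer has a sharp threshold. Suppose that the algorithm reports a value which is never below its assignment cost and which, with probability $2/3$, is at most $\gamma$ times that cost plus a small constant fraction of the optimum. On $n$ demands, the best competitive ratio is constant for $\gamma\ge3$. For $2\le\gamma<3$ it is $\Theta(\log n)$, where the upper bound assumes that $n$ is known. For $\gamma<2$ it is $\Omega(\sqrt n)$ when facilities open at demand points. The lower bounds allow arbitrary encodings of the memory, and remain superconstant if the report may be too small with vanishing probability.

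**Keywords:** Facility Location, Streaming Algorithms, Lower Bounds.

## 1 Introduction

An algorithm that summarizes a stream by a few representatives is often expected to say how good its summary is. This is easy if representatives are never dropped, because each point can be charged its distance to the summary on arrival. It is harder when representatives change, because the points that they served have been discarded.

We study this issue for Facility Location in the model of Fotakis [7]. Demands arrive one at a time, and the points kept in memory act as facilities. The algorithm pays a price $f$ for each unit of its peak memory. It also pays the *assignment cost*, the total distance from the demands to the current facilities. We ask how much the competitive ratio must grow if the algorithm has to report a reliable bound on this second cost.

### 1.1 Related Work and Motivation

Meyerson's online algorithm [12] never closes a facility, so it can add up the distances that it pays. Its competitive ratio is $\Theta(\log n/\log\log n)$, which is optimal for online algorithms [8]. By replacing facilities, Fotakis [7] obtained a ratio below 14 while storing only the open facilities and their radii. That algorithm does not know its assignment cost. Fotakis observed that an estimate can be added with an $O(\log^2n)$ factor in space. He argued informally from the online lower bound that a memoryless algorithm which maintains this cost, even approximately, should lose a logarithmic factor. A formal lower bound was left open [7, Sections 1.2 and 4].

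Running upper bounds on the assignment cost also drive streaming algorithms for metric $k$-Median. Charikar *et al.* [3] store $O(k\log^2n)$ points, and later algorithms store $O(k\log n)$ points [2, 11]. The recent sketch of Cohen *et al.* [4] uses $k\,\mathrm{polylog}(n)$ words and publishes a value that is always an upper bound on its cost. Braverman *et al.* [1] maintain $O(\varepsilon^{-3}k\log n)$ points whose cost is within $2+\varepsilon$ of the optimum, and show that the factor 2 cannot be beaten in polylogarithmic space. Their lower bound concerns the quality of the solution, whereas ours concern what the algorithm knows about it.

In Euclidean spaces, there are streaming coresets whose size in words is independent of $n$ [5], and sketches for the optimal Facility Location cost [6]. These use coordinates and may err in either direction. We know of no earlier formal answer to the question of [7].

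### 1.2 Contribution

The question requires a meaning for "maintaining the assignment cost". We ask for the kind of guarantee that a running sum of distances provides: the reported value $R$ is never too small. We also require that, with probability at least $2/3$, it is at most $\gamma$ times the algorithm's assignment cost plus $\varepsilon\,\mathrm{OPT}$. For uniform facility costs, fixed $\gamma$, and every sufficiently small fixed $\varepsilon>0$, we prove the following.

| Accuracy of the report | Best competitive ratio |
|---|---|
| $1\le\gamma<2$ | between $\Omega(\sqrt n)$ and $n$ (facilities at demand points) |
| $2\le\gamma<3$ | $\Theta(\log n)$ (the algorithm is given $n$) |
| $\gamma\ge3$ | $\Theta(1)$ |

Thus the loss predicted in [7] occurs exactly when $\gamma<3$. The logarithmic bound is larger than the online bound of [8], although facilities may be closed and the memory may hold any function of the past. If the report may be too small with probability $\eta$, we still obtain $\Omega(\min\{\log n,\sqrt{\log(1/\eta)}\})$.

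At $\gamma=3$ the prediction fails. We give a constant-competitive memoryless algorithm that sends each demand along a route of facilities and reports the total length of the routes. Up to small errors, a demand pays once for its distance to an optimal facility, and twice for that of a randomly chosen intermediate demand.

### 1.3 Problem Definition and Notation

Let $(M,d)$ be a finite metric space and $f>0$ the facility cost. The sequence of $n\ge2$ demands is fixed before the algorithm makes its random choices, and may contain repetitions. For nonempty $G\subseteq M$, let $\mathrm{Asg}(G)=\sum_u d(G,u)$, and let $\mathrm{OPT}=\min_G\{f|G|+\mathrm{Asg}(G)\}$. Logarithms are binary, and $x^+=\max\{x,0\}$.

A one-pass algorithm maintains a number $R$ and a set $F$ of facilities located at demands seen so far. It may close facilities at any time. Memory is bought in *slots*, and every facility occupies a slot. If $S$ is the peak number of slots, the algorithm is *$\rho$-competitive* when $\mathbb E[fS+\mathrm{Asg}(F)]\le\rho\,\mathrm{OPT}$ on every input. We call it

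- *$\eta$-sound* if $\Pr[R<\mathrm{Asg}(F)]\le\eta$ on every input, and *sound* if $\eta=0$;
- *$(\gamma,\varepsilon)$-accurate* if $\Pr[R\le\gamma\,\mathrm{Asg}(F)+\varepsilon\,\mathrm{OPT}]\ge2/3$ on every input.

Our algorithms are *memoryless*. A slot holds one facility and $O(1)$ numbers, and nothing else is stored except $R$ and the parameters. Our lower bounds allow more. The memory may be any string of $O(S\log|M|)$ bits, and the algorithm has free access to the metric, to $n$, to a clock and to a random string.

### 1.4 Roadmap

Section 2 proves both lower bounds from one construction. Section 3 gives the upper bounds, with Sections 3.1–3.3 devoted to $\gamma=3$ and Section 3.4 to $\gamma=2$. Section 4 lists what remains open.

## 2 The Lower Bounds

**Theorem 1.** *Fix $\gamma\ge1$ and $\varepsilon>0$, and let $0\le\eta\le1/2$. Suppose that a one-pass algorithm is $\rho$-competitive, $\eta$-sound and $(\gamma,\varepsilon)$-accurate on all instances with $n$ demands.*

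*(a) If $\gamma+\varepsilon<3$, then $\rho=\Omega(\min\{\log n,\sqrt{\log(1/\eta)}\})$, even if facilities may open anywhere in $M$.*

*(b) If $\gamma+\varepsilon<2$, then $\rho=\Omega(\min\{\sqrt n,\log(1/\eta)\})$.*

Here $\log(1/0)=\infty$, and the hidden constants depend on $\gamma$ and $\varepsilon$.

### 2.1 Preliminaries

Let $\kappa=3$ in case (a) and $\kappa=2$ in case (b). Fix an integer $q\ge4$ with

$$(\gamma+\varepsilon)(1+1/q)<\kappa(1-3/q).\tag{1}$$

Let $L$ be a positive integer, to be chosen later. Put $h=L$ in case (a) and $h=1$ in case (b), and take any integer $D\ge(hL)^2$. We assume that $n\ge3hL^2q^h$ and set $f=hL/q$.

**The Metric.** A *row* is a pair $(t,a)\in[L]\times[q]^D$, and a *column* is a pair $(j,y)\in[D]\times[q]^L$. We regard rows and columns as distinct objects, and say that they *match* if $a_j=y_t$. Let $d_0$ equal 1 between a matching row and column, 3 between any other row and column, and 2 between two distinct rows or two distinct columns. This is a metric, since two steps of length 1 never lead from a row to a column.

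The points of $M$ are the sequences of $h$ columns, and the sequences of fewer than $h$ columns followed by one row. No point is a prefix of another. If $p$ and $p'$ first differ in position $i$, let

$$d(p,p')=q^{-i}d_0(p_i,p'_i).$$

To check the triangle inequality for three distinct points, take the first position $i$ where they do not all agree. If the three entries are distinct, use the inequality for $d_0$. Otherwise two of the points are within $3q^{-i-1}$ of each other and have the same distance, at least $q^{-i}$, to the third.

We have $\log|M|=O(h\log D+hL+D)=O(D)$ and $\log|M|\ge D$.

*Remark.* Increasing $D$ changes neither $n$ nor the set of distances. So the theorem also covers algorithms that keep, free of charge, any additional data whose length is bounded by a function of $n$.

**The Demands.** Independently for each $i\in[h]$, draw a uniform $L\times D$ matrix $X_i$ over $[q]$ and a uniform index $j_i\in[D]$. Let $c_i=(j_i,y_i)$, where

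- in the *planted* distribution, $y_i$ is the $j_i$-th column of $X_i$;
- in the *decoy* distribution, $y_i$ is independent and uniform in $[q]^L$.

We write $\Pr_1$ and $\Pr_0$ for probabilities under these two distributions, respectively. The demands arrive in $h$ phases. For each $t\in[L]$, phase $i$ places $q^i$ demands at

$$u_{i,t}=\big(c_1,\dots,c_{i-1},(t,\text{the $t$-th row of }X_i)\big).$$

All remaining demands arrive at $c=(c_1,\dots,c_h)$. The phases use at most $2Lq^h$ demands, so at least $hL^2q^h$ are at $c$. We call $u_{i,t}$ *matched* if its last entry matches $c_i$.

### 2.2 A Sketch of the Analysis

In a planted instance, the demands of phase $i$ are at distance $q^{-i}$ from $c$. In a decoy instance, most of them are three times as far. On a planted instance, a competitive algorithm opens $c$ and few other facilities, and accuracy forces a report below about $\kappa hL$. On a decoy instance, such a report with so few facilities is almost always too small. Hence the algorithm distinguishes the distributions with very small one-sided error.

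However, the state after phase $i$ is formed before $j_i$ is revealed, and a slot holds only $O(1)$ bits about a typical column of $X_i$. The geometric phases follow the online lower bound of [8]. The information bound is the usual one for the Index problem; see [10] for its use with small error probabilities.

### 2.3 Distinguishing the Distributions

Let $\mathcal E$ be the event that, at the end, $|F|\le L/q$ and $R\le(\gamma+\varepsilon)(1+1/q)hL$.

**Lemma 1.** *$\Pr_1[\mathcal E]\ge2/3-O(\rho/L)$.*

*Proof.* In a planted instance $\mathrm{Asg}(\{c\})=hL$, so $\mathrm{OPT}\le(1+1/q)hL=(q+1)f$. Thus $\mathbb E_1[S]\le\rho(q+1)$, and $|F|>L/q$ has probability $O(\rho/L)$. If $c\notin F$, the demands at $c$ cost at least $hL^2$, so this has probability at most $2\rho/L$. If $c\in F$, then $\mathrm{Asg}(F)\le hL$, and an accurate report satisfies the required bound. □

**Lemma 2.** *$\Pr_0[\mathcal E]\le\eta+e^{-hL/(3q)}$.*

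*Proof.* In a decoy instance, the $hL$ locations are matched independently with probability $1/q$. By the Chernoff bound, more than $2hL/q$ are matched with probability at most $e^{-hL/(3q)}$. Assume that this does not happen and that $|F|\le L/q$. We show that $\mathrm{Asg}(F)\ge\kappa(1-3/q)hL$. By (1), the event $\mathcal E$ then implies $R<\mathrm{Asg}(F)$, which proves the lemma.

In case (a), ignore phase $i$ if some facility first differs from $c$ in position $i$. At most $h/q$ phases are ignored. Let $u_{i,t}$ be unmatched and in a remaining phase. A facility that differs from $c$ before position $i$ is at distance at least $q^{1-i}\ge3q^{-i}$ from $u_{i,t}$. Every other facility starts with $c_1,\dots,c_i$ and is at distance $3q^{-i}$. Hence at least $(1-3/q)hL$ locations contribute at least 3 each.

In case (b), $F$ is contained in $\{c,u_{1,1},\dots,u_{1,L}\}$. At least $(1-3/q)L$ locations are unmatched and outside $F$, and they contribute at least 2 each. □

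**Lemma 3.** *$\Pr_1[\mathcal E]\cdot\log(1/\Pr_0[\mathcal E])=O(h\rho)$.*

*Proof.* Let $\omega$ be the random string, $\sigma_i$ the memory after phase $i$, and $Z_i=(\omega,\sigma_1,c_1,\dots,\sigma_i,c_i)$. The final $F$ and $R$ are functions of $Z_h$. Let $\mathcal K$ be the Kullback–Leibler divergence of the planted law of $Z_h$ from its decoy law. By the data processing inequality,

$$\mathcal K\ge{\Pr}_1[\mathcal E]\log(1/{\Pr}_0[\mathcal E])-1.$$

Given $Z_{i-1}$, under both distributions $X_i$ is uniform, $c_i$ is uniform, and $\sigma_i$ is the same function of $X_i$. Under the decoy distribution, $c_i$ and $\sigma_i$ are also conditionally independent. The chain rule therefore gives

$$\mathcal K=\sum_{i=1}^h I(\sigma_i;c_i\mid Z_{i-1}),$$

with information measured under the planted distribution. The index $j_i$ is independent of $(Z_{i-1},X_i,\sigma_i)$, and the columns $X_i^1,\dots,X_i^D$ are independent given $Z_{i-1}$. Hence

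$$I(\sigma_i;c_i\mid Z_{i-1})=\frac1D\sum_{j=1}^D I(\sigma_i;X_i^j\mid Z_{i-1})\le\frac{I(\sigma_i;X_i\mid Z_{i-1})}D\le\frac{H(\sigma_i)}D.$$

Strings of length $\ell$ can be encoded prefix-free with $2\ell+1$ bits. So $H(\sigma_i)=O(\mathbb E_1[S]\log|M|)=O(\rho D)$, and $\mathcal K=O(h\rho)$. Since $h\rho\ge1$, the lemma follows. □

### 2.4 Concluding the Proof of Theorem 1

By Lemma 1, either $\rho=\Omega(L)$ or $\Pr_1[\mathcal E]\ge1/2$. In the second case, Lemmas 2 and 3 give $h\rho=\Omega(\min\{hL,\log(1/\eta)\})$. In both cases,

$$\rho=\Omega\big(\min\{L,\ \log(1/\eta)/h\}\big).$$

For (a), take $h=L=\lfloor\min\{\frac15\log_qn,\sqrt{\log(1/\eta)}\}\rfloor$. For (b), take $L=\lfloor\sqrt{n/(3q)}\rfloor$. For large $n$, both choices are positive and satisfy $n\ge3hL^2q^h$. □

## 3 The Matching Algorithms

The algorithm CFL (Fig. 1) has parameters $\varphi>0$ and $B=8^T$, where $T\ge1$ is an integer. It keeps facilities called *anchors*, arranged in *chains*. The latest anchor of a chain is its *head*. Each anchor $z$ has a radius $m(z)$ such that $Q(z)=\varphi/m(z)$ is a power of two. Adapting the final distance of [7], we let

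$$g(p)=\min\Big\{\varphi,\ \min_{\text{heads }z}\big(d(z,p)+m(z)\big)\Big\}.$$

A head collects nearby demands into a *block*. When the block has $Q(z)$ members, a uniformly random member is proposed as the next anchor. Only the size of the block and one reservoir sample are needed for this. The sample counts as a facility and has no effect until the block is complete.

There are two more kinds of facilities. *Relays* are evenly spaced members of a block. Their spacing is $K(z)=\max\{1,Q(z)/B\}$, and their offset $o(z)$ is drawn independently and uniformly from $[K(z)]$. *Landmarks* are facilities that are never closed. A demand with several roles is stored once for each role.

Every facility counts the demands routed to it. Routing $w$ demands from $p$ to $p'$ adds $w\,d(p,p')$ to $R$. Thus $R$ is the total length of routes leading from the demands to open facilities, and CFL is sound.

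```
for each new demand u:
  compute g(u) and, if g(u) < φ, a head z = z(u) attaining it;
  if g(u) < φ and d(z,u) ≤ m(z)/8 then                 (u is captured)
      u joins the block of z, say as its i-th member;
      if i ≡ o(z) mod K(z), open a relay at u;
      route u to the latest relay of the block, or to z if there is none;
      if i = Q(z) then
          let z' be a uniformly random member of the block;
          if g(z') > m(z)/2 then
              append z' to the chain, with m(z') = m(z)/8;
              if the chain has an anchor T places before z', close that
                anchor and its relays, and route their demands on to z';
  else                                                 (u is free)
      with probability min{1, B·g(u)/φ}, open a landmark at u;
      if g(u) = φ or some landmark is within (15/7)·d(z,u) of u,
          route u to the nearest landmark; otherwise route u to z;
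      with probability g(u)/φ, start a new chain at u, with radius
          the largest number φ/2^j not exceeding g(u)/4;
```

**Fig. 1.** The algorithm *Chained Facility Location* (CFL).

**Theorem 2.** *For every fixed $\varepsilon\in(0,1/3]$, there are sound one-pass memoryless algorithms with the following guarantees.*

*(a) The first is $O(1)$-competitive, and $R\le3\,\mathrm{Asg}(F)+\varepsilon\,\mathrm{OPT}$ with probability at least $1-\varepsilon$.*

*(b) The second is given $n$ and is $O(\log n)$-competitive, and $R\le2\,\mathrm{Asg}(F)+\varepsilon\,\mathrm{OPT}$ with probability at least $1-\varepsilon$.*

The first algorithm is CFL with a random choice of $\varphi$. It does not use $n$, so its guarantee applies to each fixed prefix of the stream. The second is Meyerson's algorithm with a randomly reduced facility cost.

### 3.1 Preliminaries

**Outline.** We first compare CFL with an arbitrary fixed solution $G$. The main difficulty is to avoid paying $\varphi$ for every point of $G$ at every distance scale. Proposition 2 bounds the number of places and scales where such a payment is needed. In Section 3.5, we pass from fixed solutions to the algorithm's own facilities.

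**Notation.** Fix a nonempty $G\subseteq M$, and let $k=|G|$ and $A=\mathrm{Asg}(G)$. For a point $p$, let $c_p$ be a nearest point of $G$ and $x_p=d(c_p,p)$. Let $\ell_u$ be the final length of the route of demand $u$, so that $R=\sum_u\ell_u$. For a demand, $g(u)$ always means the value on arrival. Sums over anchors include closed ones.

The *backbone* of a run is the history of its anchors, radii and blocks. It determines all $g(u)$ and $z(u)$, and is independent of the offsets and of the random numbers used for landmarks.

**Basic Properties.**

**Proposition 1.** *(a) The part of a chain that starts at $z$ has length at most $m(z)/7$.*
*(b) Distinct anchors of the same radius $m$ are at distance at least $3m$.*
*(c) The block of $z$ has at most $Q(z)$ members.*

*Proof.* The successor $z'$ of $z$ satisfies $d(z,z')\le m(z)/8$ and $m(z')=m(z)/8$. This gives (a). It also gives $d(z',p)+m(z')\le d(z,p)+m(z)$ for all $p$. So $g$ is unchanged if we minimize over all anchors created so far, and in particular $g$ never increases.

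Just before an anchor $z$ is created, $g(z)\ge4m(z)$. Hence every earlier anchor $w$ has $d(w,z)+m(w)\ge4m(z)$, which gives (b).

Once the block is complete, $g(z')\le m(z)/2$, whether or not $z'$ became an anchor. As $g$ is 1-Lipschitz, from then on $g(p)\le3m(z)/4$ for all $p$ within $m(z)/8$ of $z$. So $z$ captures no further demand. □

The next proposition is a weighted form of a familiar fact: a finite set has only linearly many places and scales at which it branches. Related statements underlie the net-trees of [9] and the analysis in [8].

**Proposition 2.** *Let $P\subseteq M$, $\beta\ge1$, $s_0>0$, and $s_j=2^js_0$ for $j\in\mathbb Z$. For each $j$, let $N_j\subseteq P$ have pairwise distances at least $s_j$, and let each $a\in N_j$ have a partner $b_j(a)\in P$ within distance $\beta s_j$. Then*

$$\sum_j\sum_{a\in N_j}\min\{1,\ d(a,b_j(a))/s_j\}\le2(3+\log\beta)|P|.$$

*Proof.* Take a minimum spanning tree of $P$, and view each edge $e$ as a segment of length $|e|$. The tree path from $a$ to $b_j(a)$ has no edge longer than $d(a,b_j(a))\le\beta s_j$. Mark its initial part of length $\frac12\min\{s_j,d(a,b_j(a))\}$.

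For fixed $j$, the marked parts have disjoint interiors, because tree distances dominate $d$. Every marked point lies within $s_j/2$ of an endpoint of its edge. So the inner sum is at most

$$2\sum_{e:\ |e|\le\beta s_j}\min\{1,|e|/s_j\}.$$

For a fixed edge, the terms with $s_j\ge|e|$ add up to at most 2. There are at most $1+\log\beta$ other terms. □

We also use an observation from Meyerson's analysis [12].

**Proposition 3.** *Suppose that each demand $u$ in a fixed list opens a facility with conditional probability $p_u$, given the past. The expected sum of $p_u$ over the demands that precede the first opening in the list is at most 1.*

*Proof.* If we include the term of the first opening itself, the expected sum equals the probability that some demand in the list opens a facility. □

### 3.2 Facility Cost

**Lemma 4.** *The sum $\Psi=\sum_zQ(z)x_z$ satisfies $\mathbb E[\Psi]\le8A$.*

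*Proof.* A free demand $u$ starts a chain with probability $g(u)/\varphi$, and the new anchor has $Q<8\varphi/g(u)$. Its conditional expected contribution is at most $8x_u$. A complete block of $z$ proposes a uniform member, which would have $Q=8Q(z)$. Its conditional expected contribution is at most 8 times the sum of $x_u$ over the block. Every demand is either free or in exactly one block. □

In the spirit of [7], call an anchor $z$ *supported* if $x_z>m(z)/64$. Let $P$ consist of $G$ and the supported anchors. Each supported anchor adds more than $\varphi/64$ to $\Psi$, so

$$\mathbb E|P|=O(k+A/\varphi).\tag{2}$$

For every anchor $z$, there is a point $a(z)\in P$ within $m(z)/64$ of it.

**Lemma 5.** *There are $O(|P|)$ chains. Consequently,*

$$\mathbb E\sum_{u\text{ free}}g(u)=O(\varphi k+A)\qquad\text{and}\qquad\mathbb E[S]=O\big(B\log B\,(k+A/\varphi)\big).$$

*Proof.* By Proposition 1(b), the points $a(z)$ of anchors with the same radius $m$ are at least $m$ apart. Let $z$ be the first anchor of a chain, created by a free demand $u$, and let $m=m(z)$. If $g(u)=\varphi$, then $m=\varphi/4$, so there are at most $|P|$ such chains.

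Otherwise let $w=z(u)$ and $\delta=d(w,u)>m(w)/8$. Since $4m\le g(u)=\delta+m(w)<8m$, we have $4m/9<\delta<8m$. The distance between $a(z)$ and $a(w)$ differs from $\delta$ by at most $\delta/8+m/64$, so it lies in $[m/3,10m]$. Proposition 2, with the radii as scales and $\beta=10$, shows that there are $O(|P|)$ such chains.

The expected number of chains equals $\mathbb E\sum_{u\text{ free}}g(u)/\varphi$, so (2) gives the first bound. The expected number of landmarks is at most $B$ times the expected number of chains. At any time, a chain holds at most $T+1$ anchors, at most $B$ relays per anchor, and one sample. This gives the second bound. □

### 3.3 Reported Assignment Cost

**Free Demands.** A free demand can be expensive only if it is noticeably closer to $G$ than to its anchor. We show that such demands fall into few groups, each of which needs only one landmark.

**Lemma 6.** *$\mathbb E\sum_{u\text{ free}}(\ell_u-3x_u)^+=O\big(\frac{\log B}B(\varphi k+A)\big)$.*

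*Proof.* Condition on the backbone. If $g(u)=\varphi$, a landmark opens at $u$ and $\ell_u=0$. Otherwise let $\delta_u=d(z(u),u)$, so that $m(z(u))/8<\delta_u\le g(u)$. By Proposition 1(a), a route through $z(u)$ has length at most $\delta_u+m(z(u))/7\le15\delta_u/7$. Therefore $\ell_u$ is at most $15\delta_u/7$. It is also at most the distance from $u$ to any landmark that is open when $u$ is routed.

It suffices to consider the demands with $x_u<5\delta_u/7$. For these, let $y_u=x_u+\delta_u/B$, so that $\delta_u/B\le y_u<\delta_u$. For each $s=2^j$, $j\in\mathbb Z$, let $U_s$ contain those with $y_u\in[s,2s)$. Choose a maximal subset $N_s$ of $\{c_u:u\in U_s\}$ with pairwise distances at least $s/4$. Group the demands of $U_s$ by a point of $N_s$ within $s/4$ of $c_u$, and by whether $y_u<3s/2$. Any two demands $u,v$ of a group satisfy

$$d(u,v)\le x_u+s/2+x_v\le y_u+\tfrac12y_u+\tfrac32y_u\le3x_u+3g(u)/B.\tag{3}$$

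To count the groups, write each point of $N_s$ as $c_u$ with $u\in U_s$, and give it the partner $a(z(u))$. Their distance differs from $\delta_u$ by at most $(5/7+1/8)\delta_u$. It thus lies in $[\delta_u/7,2\delta_u]\subseteq[s/7,4Bs]$. By Proposition 2, with scales $s/4$ and $\beta=16B$, there are $O(|P|\log B)$ groups.

A demand that precedes the first landmark opening in its group has opening probability $p_u=Bg(u)/\varphi<1$. Hence $\ell_u\le15\varphi p_u/(7B)$. By Proposition 3, these demands cost $O(\varphi/B)$ per group in expectation. Every other demand of the group has $\ell_u\le3x_u+3g(u)/B$, by (3). We now average over the backbone, using (2) and Lemma 5. □

**Captured Demands.** Let $\Delta(z)$ be the diameter of the set of points of $G$ within distance $m(z)$ of $z$, or 0 if this set is empty. If $p$ and $p'$ are within $m(z)/7$ of $z$, then

$$d(p,p')\le\min\{x_p,m(z)\}+\min\{x_{p'},m(z)\}+\Delta(z).\tag{4}$$

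This is immediate if $x_p$ or $x_{p'}$ is at least $2m(z)/7$. Otherwise $c_p$ and $c_{p'}$ are both within $m(z)$ of $z$, and (4) follows from the triangle inequality.

Let $\Gamma=\sum_zQ(z)\Delta(z)$. For each $z$ with $\Delta(z)>0$, choose a pair that attains the diameter. By Proposition 1(b), pairs chosen for distinct anchors of radius $m$ are at least $m$ apart. Since $\Delta(z)\le2m(z)$, Proposition 2 applied to $G$ with $\beta=2$ gives

$$\Gamma=\varphi\sum_z\Delta(z)/m(z)=O(\varphi k).\tag{5}$$

**Lemma 7.** *$\mathbb E\big[\big(\sum_{u\text{ captured}}(\ell_u-3x_u)\big)^+\big]=O(A/B+B\varphi k)$.*

*Proof.* Let $z_0,z_1,\dots$ be a chain and $u$ a member of the block of $z_i$. Its route is an initial part of $u,v,z_{i+T},z_{i+2T},\dots$, where $v$ is a relay or $z_i$. Apply (4) with $z_i$ to the first two steps, and with the starting anchor to each later step. This gives

$$\ell_u\le x_u+2\min\{x_v,m(z_i)\}+2\Delta(z_i)+\sum_{l\ge1}\big(2x_{z_{i+lT}}+\Delta(z_{i+lT})\big),$$

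where the sum is over existing anchors.

We add this up over all captured demands. The block of $z_i$ has at most $Q(z_i)=B^{-l}Q(z_{i+lT})$ members. At most $K(z_i)-1\le Q(z_i)/B$ of them have $v=z_i$, and each relay receives at most $K(z_i)$. Put

$$Y_z=K(z)\sum_{v\text{ relay of }z}\min\{x_v,m(z)\},\qquad A'=\sum_{u\text{ captured}}x_u.$$

Then

$$\sum_{u\text{ captured}}\ell_u\le A'+2\sum_zY_z+\frac{2\Psi}B+2\Gamma+\frac{2\Psi+\Gamma}{B-1}.$$

By Lemma 4 and (5), the last three terms have expectation $O(A/B+\varphi k)$.

Given the backbone, the $Y_z$ are independent. Each member of the block of $z$ is a relay with probability $1/K(z)$, so $\sum_zY_z$ has conditional mean at most $A'$. There are at most $Q(z)/K(z)$ relays, so $0\le Y_z\le\varphi$. The conditional variance of $\sum_zY_z$ is therefore at most $\varphi A$. It follows that

$$\mathbb E\Big[\Big(\sum_zY_z-A'\Big)^+\Big]\le\sqrt{\varphi A}\le A/B+B\varphi,$$

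which completes the proof. □

Lemmas 6 and 7 show that, for every fixed $G$,

$$\mathbb E\big[(R-3\,\mathrm{Asg}(G))^+\big]=O\Big(\frac{\log B}B\,\mathrm{Asg}(G)+B\varphi|G|\Big).\tag{6}$$

### 3.4 The Factor 2

Meyerson's algorithm with parameter $\varphi$ opens a permanent facility at $u$ with probability $\min\{1,d(F,u)/\varphi\}$. If it does not, we add $d(F,u)$ to $R$. This is sound.

The usual ring argument [12, 1] uses logarithmically many groups per point of $G$. We need the logarithm to multiply only the size of an optimal solution $F^*$.

**Lemma 8.** *For every $\theta\in(0,1)$ and every fixed nonempty $G$, there is a number $N=O_\theta(|F^*|\log n+|G|)$ such that Meyerson's algorithm satisfies*

$$\mathbb E\big[(R-2\,\mathrm{Asg}(G))^+\big]\le5\theta\,\mathrm{OPT}+\varphi N,\qquad\mathbb E[S]\le N+\frac{2\,\mathrm{Asg}(G)+5\,\mathrm{OPT}}\varphi.$$

*Proof.* Let $d_u^*=d(F^*,u)$ and $r_u=2x_u+3\theta d_u^*+2\theta\,\mathrm{OPT}/n$. We partition the demands into $N$ groups so that $d(u,v)\le r_u$ whenever $u$ and $v$ share a group.

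If $x_u\ge(1-\theta)d_u^*$, let $y_u=d_u^*+\theta\,\mathrm{OPT}/n$. Group these demands by their nearest point of $F^*$ and by $\lfloor\log_{1+\theta}y_u\rfloor$. Since $\theta\,\mathrm{OPT}/n\le y_u\le2\,\mathrm{OPT}$, there are $O_\theta(|F^*|\log n)$ groups. Within a group, $d(u,v)\le d_u^*+(1+\theta)y_u\le r_u$.

Otherwise let $e=d(F^*,c_u)$. The triangle inequality gives $\theta d_u^*<e<2d_u^*$, so $x_u<e/\theta$. Group these demands by $c_u$ and by $\lfloor x_u/(\theta e)\rfloor$. There are at most $\lceil\theta^{-2}\rceil|G|$ groups. Within a group, $d(u,v)\le2x_u+\theta e\le r_u$.

By Proposition 3, the demands that precede the first opening in a group add at most $\varphi$ to $R$ in expectation. Each demand $u$ after that opening adds at most $r_u$, and opens a facility with probability at most $r_u/\varphi$. Both claims follow from $\sum_ur_u\le2\,\mathrm{Asg}(G)+5\theta\,\mathrm{OPT}$. □

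### 3.5 Concluding the Proof of Theorem 2

We cannot substitute the random set $F$ for $G$. Instead, we choose $\varphi$ at random, so that the best assignment cost is nearly the same for all solution sizes in the relevant range.

Let $V(s)=\min\{\mathrm{Asg}(G):1\le|G|\le s\}$, and let $b\ge1$ be a parameter.

- For (a), run CFL with $\varphi=f/b$, and put $\gamma=3$ and $\nu=\mathrm{OPT}/f$.
- For (b), run Meyerson's algorithm with $\varphi=f/(b\log n)$, and put $\gamma=2$ and $\nu=(\mathrm{OPT}/f)\log n$.

In both cases $\varphi=\mathrm{OPT}/(b\nu)$. Also $\nu\ge|F^*|$, so $V(\nu)\le\mathrm{OPT}$.

Let $\theta=\varepsilon^2/6$. There is a constant $\Lambda\ge1$, depending only on $\theta$, such that for all $b\ge1$ and $s\ge\nu$,

$$\mathbb E[S]\le\Lambda b\nu,\qquad\mathbb E\big[(R-\gamma V(s))^+\big]\le\Big(\theta+\frac{\Lambda s}{b\nu}\Big)\mathrm{OPT}.\tag{7}$$

For (a), this follows from Lemma 5 and (6), with $B$ a sufficiently large constant. For (b), it follows from Lemma 8 with $\theta/5$ in place of $\theta$. In each case we take $G=F^*$ for the first bound and a set attaining $V(s)$ for the second.

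Let $J=\lceil1/\theta\rceil$. The algorithm draws $i$ uniformly from $[J]$ and uses $b=(\Lambda/\theta)^{2i}$. Put $s_i=(\Lambda/\theta)^{2i-1}\nu$. By (7) and Markov's inequality,

$$\mathbb E\big[(R-\gamma V(s_i))^+\big]\le2\theta\,\mathrm{OPT},\qquad\Pr[S>s_{i+1}]\le\theta.$$

The nonnegative differences $V(s_i)-V(s_{i+1})$ telescope, so their average is at most $V(s_1)/J\le\theta\,\mathrm{OPT}$. Therefore

$$\mathbb E\big[(R-\gamma V(s_{i+1}))^+\big]\le5\theta\,\mathrm{OPT}.$$

Whenever $S\le s_{i+1}$, we have $\mathrm{Asg}(F)\ge V(s_{i+1})$. Hence

$$\Pr[R>\gamma\,\mathrm{Asg}(F)+\varepsilon\,\mathrm{OPT}]\le\theta+5\theta/\varepsilon\le\varepsilon.$$

Finally, $\mathbb E[\mathrm{Asg}(F)]\le\mathbb E[R]\le(\gamma+2\theta)\mathrm{OPT}$, and $f\,\mathbb E[S]\le\Lambda(\Lambda/\theta)^{2J}f\nu$. The latter is $O(\mathrm{OPT})$ in case (a) and $O(\mathrm{OPT}\log n)$ in case (b). □

## 4 Conclusions

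For uniform facility costs and reports that are never too small, the question of [7] has a threshold at 3. Up to an additive $\varepsilon\,\mathrm{OPT}$, a memoryless algorithm can report its assignment cost within a factor of 3 and remain constant-competitive. For small $\varepsilon$, every smaller factor forces at least a logarithmic ratio, and this is tight down to the factor 2.

We do not know whether the dependence on $\eta$ in Theorem 1(a) is tight. For $\eta=1/n$ and $2\le\gamma<3$, our bounds leave the ratio between $\Omega(\sqrt{\log n})$ and $O(\log n)$. For constant $\eta$, they give no superconstant lower bound. The exact exponent for $\gamma<2$ is also open, as are upper bounds for non-uniform facility costs. Finally, the random choice of $\varphi$ makes the constants in Theorem 2 exponential in a polynomial of $1/\varepsilon$, and a polynomial dependence would be preferable.
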